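\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\SER}{\mathsf{succ}\text{-}\exists\mathbb{R}}

\begin{document}

\title{Limits of the Exact Equivalence Between\\ Secure Network and Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong, Vellambi, Kliewer, and Yeoh map secure network coding to secure index coding by turning the random key of each node into a message as long as the node's output. We show how far these key messages can be standardised, for uniform source messages, finite keys, zero error, and perfect secrecy. First, the stated key length can fail at every block length~$n$. An extra $O(\log n)$ bits suffice for each fixed instance, and one instance needs $\Omega(\log n)$. Second, some instance is feasible at every block length, but never with uniform keys of any size, because secrecy forces irrational probabilities. If its source nodes are deterministic, uniform keys achieve no nonzero rate, whereas two nodes with biased coins achieve rate one. Third, at a prescribed block length, a polynomial-time feasibility-preserving mapping to secure index coding with uniform messages exists if and only if $\NEXP$ equals $\SER$, the class of the succinct existential theory of the reals.
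\end{abstract}

\section{Introduction}

An equivalence between two communication problems lets one answer questions about the first by studying the second. Network coding and index coding are equivalent in this sense, for linear codes~\cite{esg} and for general codes~\cite{eel}. The mapping is efficient, it is exact at each block length, and it takes uniform messages to uniform messages.

Ong, Vellambi, Kliewer, and Yeoh~\cite{ovky} carried the equivalence over to secure network coding~\cite{cg} and secure index coding~\cite{dsc}. Since secrecy may require randomised encoding, they turn the key of each node into an additional message. Its length is the node's total outgoing capacity, and its distribution is copied from the network code. A later version~\cite{okvy} allows errors and leakage, states no bound on the key length in its model, and makes the choice of key distributions part of the definition of feasibility. The journal version~\cite{jsait} adds a rate equivalence.

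The exact secure mapping is thus weaker than the non-secure one, since the index-coding instance depends on an unknown network code. One would like to fix the length of the key messages in advance, and to make them uniform.

In this paper, we show how far this can be done. Source messages are uniform, keys are finite, decoding has zero error, and secrecy is perfect.
\begin{itemize}
\item \emph{Key length} (Theorem~\ref{thm:length}). One instance needs a key longer than that of~\cite{ovky} at every block length $n$, by at least $\frac12\log n-7$ bits. Hence \cite[Theorem~2]{ovky} does not hold for general randomised codes. For each fixed instance, $O(\log n)$ extra bits repair it.
\item \emph{Key distribution} (Theorem~\ref{thm:field}). For every real number field, there is a feasible instance in which the probabilities of one key must contain that field in their rational span, at every block length. So uniform keys of any size can fail. If the source nodes have no keys, as in~\cite{cle}, uniform keys then achieve no nonzero rate, whatever the link capacities.
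\item \emph{Other mappings} (Theorem~\ref{thm:complexity}). Secure network coding at a prescribed block length is $\SER$-complete. It reduces in polynomial time to secure index coding with uniform messages, also at a prescribed block length, if and only if $\NEXP=\SER$.
\end{itemize}
When the source nodes may randomise, our lower bounds concern feasibility at an exact rate, as the theorems of~\cite{ovky} do. We do not show a gap between closed capacity regions in that case.

Computing secrecy capacity is known to be NP-hard~\cite{chk}, and network coding over unbounded alphabets is undecidable~\cite{li}. Neither result distinguishes network coding from index coding. Irrational numbers are known to be necessary in nonnegative matrix factorisation of a fixed inner dimension~\cite{ckmsw,shitov}, and Mat\'u\v{s} raised a related question for conditional independence~\cite{matusci}. The main difficulty here is that a code may use any block length. We overcome it with networks whose codes all act as prescribed Boolean polynomials, bit by bit (Theorem~\ref{thm:rigid}). Expressing constraints by a network follows~\cite{cgdual}, and forcing an abelian group by Latin-square conditions follows~\cite{matus,dfz,li}. We go on to force a Boolean ring, and use it to constrain the keys.

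\section{Problem Definition and Notation}

Logarithms are to base two, and all random variables have finite alphabets. Values are \emph{possible} together if they occur together with positive probability. A distribution is \emph{rational} if all its probabilities are rational. The rational keys are exactly the functions of uniform keys. In particular, an unbounded sequence of fair coin tosses is not allowed as a key.

\subsection{Secure network coding}

An instance $I$ consists of
\begin{itemize}
\item an acyclic directed graph, with a capacity $c_e$ for each link $e$;
\item messages $X_s$, each with a rate $R_s$, an originating node, and a set of destinations;
\item eavesdroppers $r$, each with a set $\mathcal A_r$ of target messages and a set $\mathcal B_r$ of observed links.
\end{itemize}
A block length is a positive integer $n$ for which all $2^{R_sn}$ and $2^{c_en}$ are integers. Message $X_s$ is uniform on $2^{R_sn}$ values, and link $e$ carries one of $2^{c_en}$ symbols. Each node $v$ has a key $Z_v$, whose distribution is part of the code. Messages and keys are mutually independent. A node's outgoing symbols are functions of its incoming symbols, its own messages, and its key.

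A code is \emph{secure} if all destinations decode with zero error and $X_{\mathcal A_r}$ is independent of the symbols on $\mathcal B_r$ for every $r$. We say that $I$ is \emph{feasible at $n$} if it has a secure code of block length $n$. A \emph{unit instance} has all rates and capacities equal to one. We write $k_v$ for the total capacity of the links leaving $v$.

\subsection{Secure index coding}

A sender holds independent messages with given distributions, and broadcasts a function of them and of a private key. Each receiver knows some messages and must decode some others with zero error. Each eavesdropper sees the broadcast and some messages, and this view must be independent of its target messages. The instance is feasible with a given broadcast alphabet if such a code exists.

\subsection{The network-to-index mapping}

Fix $I$, $n$, and key distributions $p=(p_v)$. The instance $\hat I(p)$ of~\cite{ovky} is as follows.
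\begin{itemize}
\item The messages are those of $I$, a \emph{key message} with distribution $p_v$ for each node $v$, and a uniform \emph{link message} with $2^{c_en}$ values for each link $e$.
\item The side information associated with a node consists of its own messages, its key message, and the messages of its incoming links. For each link, a receiver has the side information of its tail and wants the link message. For each destination, a receiver has that node's side information and demands.
\item Eavesdropper $r$ knows the link messages of $\mathcal B_r$ and targets $X_{\mathcal A_r}$.
\item The broadcast has $2^{\hat c_{\rm b}n}$ values, where $\hat c_{\rm b}=\sum_e c_e$.
\end{itemize}
In~\cite{ovky}, each $p_v$ is supported on at most $2^{k_vn}$ values. The argument of~\cite{eel,ovky} gives the following for every $p$.

\begin{lemma}\label{lem:equiv}
$\hat I(p)$ is feasible if and only if $I$ has a secure code of block length $n$ with key distributions $p$.
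\end{lemma}
\begin{IEEEproof}
Given a network code, broadcast the modular sum of each link message and the symbol sent on that link. A party that knows a link message learns the symbol, and the other symbols are perfectly masked. Decoding and secrecy carry over.

Conversely, take an index code and fix the source and key messages. The link receivers, applied in topological order, recover all link messages from the broadcast. The two alphabets have equal size, so the broadcast is a bijective function of the link messages. It is therefore independent of the source and key messages. Condition on one broadcast value. The link receivers then form a network code with keys distributed as $p$, and decoding and secrecy survive the conditioning. A destination's inputs do not depend on its own key, so this key can be fixed in its decoder.
\end{IEEEproof}

\section{Mapping from Boolean Polynomials to Secure Network Coding}\label{sec:rigid}

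We describe our networks by \emph{specifications}. A specification has messages and \emph{encoders}. Each encoder has a set of messages as inputs, and each message is an input of some encoder. There are two kinds of conditions, in which $A$ is a list of messages and encoder outputs:
\begin{itemize}
\item $A\vdash X$ means that the message $X$ is a function of $A$;
\item $S\perp A$ means that the list of messages $S$ is independent of $A$.
\end{itemize}
A \emph{solution} assigns alphabets to the messages, not all of size one, and a channel to each encoder. The conditions must hold when the messages are independent and uniform and the channels act independently. Note that several encoder outputs are possible with given messages exactly when each of them is.

\noindent\underline{Specification-to-network mapping}: We build a unit instance.
\begin{itemize}
\item Each message originates at its own source node.
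\item Each encoder is a node. It has a link from the source of each of its inputs, it is a destination of these inputs, and it has one outgoing link, which leads to its own relay node.
\item For each condition $A\vdash X$, a new destination of $X$ has links from the sources and relays of the members of $A$.
\item For each condition $S\perp A$, an eavesdropper targets $S$. It observes the outgoing link of each encoder in $A$, and one source-to-encoder link for each message in $A$.
\end{itemize}

\begin{lemma}\label{lem:spec}
If a specification has a solution with binary messages and outputs, its instance is feasible at every $n$, with keys only at the encoders whose channels are random. Conversely, the encoder nodes of a secure code implement a solution in each of the following cases:
\begin{enumerate}
\item[(i)] the rates and capacities are one, and the block length is arbitrary;
\item[(ii)] the source nodes use no keys, the capacities are arbitrary, and the rates are arbitrary but not all zero.
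\end{enumerate}
In both cases, each encoder output is a function of its input messages and its own key.
\end{lemma}
\begin{IEEEproof}
For the first claim, repeat the solution $n$ times independently, and let sources and relays forward.

For the converse, consider the link from the source of $X$ to an encoder. The encoder decodes $X$, and its other inputs are independent of the pair formed by $X$ and this link. So the link determines $X$. The link is also a function of $X$: by counting in case~(i), and by assumption in case~(ii). This gives the last claim and the conditions $S\perp A$. It also shows that the keys of the sources and relays are independent of the messages and encoder outputs. Fixing these keys gives the conditions $A\vdash X$.
\end{IEEEproof}

\noindent\underline{Polynomial-to-specification mapping}:
Let $\mathcal P$ be a set of multilinear polynomials over $\F_2$ of degree at most $d$ in $x=(x_1,\dots,x_m)$, where $3\le d<m$. Write $x_S=\prod_{i\in S}x_i$. In each of the following relations, the left side is a Boolean function of the list on the right:
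\begin{align}
x_S&\prec (x_i)_{i\in S}, && 1\le |S|\le d,\label{r0}\\
x_kx_S+x_kx_j&\prec (x_k,\ x_S+x_j), && 1\le |S|<d,\ \ j,k\notin S,\ \ j\ne k,\label{r1}\\
x_1+x_1x_2+x_1x_3+x_2x_3&\prec (x_1+x_2,\ x_1+x_3).\label{r2}
\end{align}
Take the polynomials in $\mathcal P$ and in these relations, and drop their constant terms. Let $\mathcal T$ consist of all their partial sums, in a fixed order of monomials, including $0$.

The messages are the \emph{data} $x_1,\dots,x_m$ and four \emph{masks} $U_0,\dots,U_3$. The encoders are
\begin{itemize}
\item $E_\Sigma$, with inputs $U_0,\dots,U_3$;
\item $E_{ij}$, with inputs $U_i,U_j$, for $1\le i<j\le3$;
\item $E_t^j$, with inputs $x,U_j$, for $t\in\mathcal T\setminus\{0\}$ and $j=1,2,3$.
\end{itemize}
Put $E_0^j=U_j$ and $[t]=[t+1]=(E_t^1,U_1)$. The conditions are as follows.
\begin{enumerate}
\item[C1.] $(U_j)_{j\ne i}\perp E_\Sigma$ and $(E_\Sigma,(U_j)_{j\ne i})\vdash U_i$, for $0\le i\le3$.
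\item[C2.] $U_i\perp E_{ij}$ and $(E_\Sigma,E_{ij},U_k)\vdash U_0$, for $\{i,j,k\}=\{1,2,3\}$ with $i<j$.
\item[C3.] $x\perp E_t^j$ for all $t$ and $j$. Also, $(E_\Sigma,E_{t_1}^1,E_{t_2}^2,E_{t_3}^3)\vdash U_0$ for all $t_1,t_2,t_3\in\mathcal T$ with sum $0$.
\item[C4.] $(E_{x_i}^1,x_i)\vdash U_1$, $[x_i]\vdash x_i$, and $U_1\perp E_{x_i}^1$, for all $i$.
\item[C5.] $(E_t^2,[t_1],\dots,[t_k])\vdash U_2$, for each relation $t\prec(t_1,\dots,t_k)$ in \eqref{r0}--\eqref{r2}.
\end{enumerate}
For fixed $d$, this specification is constructed in polynomial time. It has the binary \emph{standard solution}
\[
E_\Sigma=U_0+U_1+U_2+U_3,\qquad E_{ij}=U_i+U_j,\qquad E_t^j=U_j+t(x),
\]
in which $[t]$ reveals exactly $t(x)$ and the independent bit $U_1$. Every other solution computes the same polynomials:

\begin{theorem}\label{thm:rigid}
In every solution, the data alphabets can be labelled by $\F_2^\ell$, for a common $\ell\ge1$, so that the following holds for each $t\in\mathcal P$, evaluated coordinatewise. The pair $[t]$ determines $t(x)$, and whether a value of $[t]$ is possible with $x$ depends on $x$ only through $t(x)$.
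\end{theorem}

\begin{IEEEproof}

\noindent\underline{The masks form a group:}
Fix a possible value $\sigma$ of $E_\Sigma$. By C1, any values of three masks are possible with $\sigma$, and they determine the fourth. So the tuples possible with $\sigma$ form the graph $u_0=F(u_1,u_2,u_3)$ of a function that is bijective in each argument.

Let $D$ be the set of pairs $(u_i,u_j)$ that are possible with a given value of $E_{ij}$, and fix $u_k$. By C2, every $u_i$ occurs in $D$, and $F$ is constant on $D$. A level set of $F$ at this $u_k$ has exactly one pair for each $u_i$, so $D$ is a level set. The sets $D$ cover all pairs. Consequently,
\begin{equation}\label{level}
\text{the partition of the pairs $(u_i,u_j)$ into level sets of $F$ does not depend on $u_k$.}
\end{equation}
Let $\Gamma$ be the alphabet of $U_0$. Choose a point of the graph and call each of its coordinates $0$. Label the other mask alphabets by $\Gamma$ so that $F(a,0,0)=F(0,a,0)=F(0,0,a)=a$. By~\eqref{level}, exchanging any argument of $F$ with a zero argument preserves its value. Hence $a+b:=F(a,b,0)$ is commutative. Applying~\eqref{level} again gives
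\[
(a+b)+c=F(a+b,0,c)=F(a,b,c)=F(a,b+c,0)=a+(b+c).
\]
Thus $\Gamma$ is an abelian group, and $F=u_1+u_2+u_3$.

\noindent\underline{Each polynomial has a value in the group:}
No $E_t^j$ depends on $U_0$, so we can always choose $U_0$ to make $\sigma$ possible. By C3, the triple $(E_{t_1}^1,E_{t_2}^2,E_{t_3}^3)$ therefore determines $U_1+U_2+U_3$ whenever $t_1+t_2+t_3=0$.

Since $x\perp E_t^j$, each possible value $y$ of $E_t^j$ is possible with each $x$, for some $u_j$. This $u_j$ is unique, as we see by using a permutation of the triple $(t,t,0)$ and fixing the other two masks and outputs. Call it $h_t^j(y,x)$. Then
\begin{equation}\label{sum}
\textstyle\sum_{j=1}^3 h_{t_j}^j(y_j,x)\ \text{ does not depend on $x$, whenever }t_1+t_2+t_3=0.
\end{equation}
Fix a data tuple $x^\circ$, and let $\Delta_t^j(y,x)=h_t^j(y,x)-h_t^j(y,x^\circ)$. The permutations of $(t,t,0)$ give $\Delta_t^j(y,x)=-\Delta_t^{j'}(y',x)$ for all $j\ne j'$ and all $y,y'$. As there are three indices, all these differences equal one value $\varphi_t(x)$, and $2\varphi_t(x)=0$. So
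\begin{equation}\label{possible}
y\text{ is possible with }(x,u_j)\iff u_j=h_t^j(y,x^\circ)+\varphi_t(x).
\end{equation}
This proves the theorem with $\varphi_t(x)$ in place of $t(x)$. It remains to find labels under which the two differ by a constant. By~\eqref{sum}, $\varphi_t$ is the sum of the functions $M_S:=\varphi_{x_S}$ over the monomials of $t$, so it suffices to treat monomials.

By~\eqref{possible}, the three conditions in C4 say that $\varphi_{x_i}$ depends only on $x_i$, is injective in $x_i$, and is onto $\Gamma$. Hence $2a=0$ for all $a\in\Gamma$. All messages have $|\Gamma|$ values, so $|\Gamma|\ge2$. Label $x_i$ by $\varphi_{x_i}$, which makes $x^\circ=0$ and $M_S(0)=0$.

For each relation $t\prec(t_1,\dots,t_k)$, the value $\varphi_t$ is a function of $\varphi_{t_1},\dots,\varphi_{t_k}$. Indeed, if $x$ and $x'$ agree on the latter, the same observation in C5 is possible with both. The decoded $U_2$ is then the same, and~\eqref{possible} gives $\varphi_t(x)=\varphi_t(x')$.

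\noindent\underline{The group is a Boolean ring:}
By~\eqref{r0}, $M_S$ depends only on $(x_i)_{i\in S}$. Take $S=\{i\}$ in~\eqref{r1} and fix $x_k$. We obtain an identity $f(x_i)+f'(x_j)=f''(x_i+x_j)$, where $f=M_{\{i,k\}}$ and $f'=M_{\{j,k\}}$. Setting each variable to zero in turn shows that $f+f(0)$, $f'+f'(0)$, and $f''+f''(0)$ are the same map. The identity then shows that this map is additive. Denote it by $L_k(x_k)$; it does not depend on $i$. For general $S$, substituting $x_j=M_S$ in~\eqref{r1} gives
\begin{equation}\label{rec}
M_{S\cup\{k\}}=L_k(x_k)M_S+(\text{a function of }x_k).
\end{equation}

Put $\omega_k=L_k(0)$ and $A_k(b)=L_k(b)+\omega_k$. Summing $M_{\{i,k\}}$ over $(x_i,x_k)=(a,b),(a,0),(0,b),(0,0)$ in two ways gives $A_k(b)a=A_i(a)b$ for all $i\ne k$. Since $m\ge3$, all $A_k$ equal one map $A$. The product $ab:=A(a)b$ is commutative and distributive, and
\begin{equation}\label{quad}
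M_{\{i,k\}}=x_ix_k+\omega_kx_i+\omega_ix_k .
\end{equation}
Expand $M_{\{i,j,k\}}$ by~\eqref{rec} in two orders, and compare the dependence on $x_i$. This shows that $L_j(a)$ commutes with $L_k(b)$ for $j\ne k$. Hence each $A(a)$ commutes with each $A(b)$ and each $\omega_k$. In particular,
\[
(ab)c=A(c)A(a)b=A(a)A(c)b=a(bc).
\]
Next, compare $x_1=x_2=x_3=a$ with $x=0$ in~\eqref{r2}. By~\eqref{quad}, the terms $\omega_ia$ cancel in pairs, leaving $a+a^2=0$. So $\Gamma$ is a finite nonzero Boolean ring. Such a ring is isomorphic to $\F_2^\ell$ with coordinatewise operations, and in particular has an identity $\mathbf 1$.

Now $\omega_ka=\omega_kA(a)\mathbf 1=a\,(\omega_k\mathbf 1)$. Relabel each $x_k$ by adding $\omega_k\mathbf 1$, so that $L_k$ becomes multiplication by $x_k$. We claim that $M_S+x_S$ is constant. This holds for $|S|=1$. For $|S|\ge2$, induction and~\eqref{rec} show that $M_S+x_S$ is a function of $x_k$ alone, for every $k\in S$. It is therefore constant.
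\end{IEEEproof}

Below we add encoders and conditions to this specification. All newly named messages are distinct data messages, and $\mathcal P$ is the set of polynomials that appear in brackets. Dummy data messages are added if needed to make $m>d$. We write $u(i)$ for coordinate $i$ of $u\in\F_2^\ell$, likewise for tuples of messages, and $\epsilon_i$ for the $i$th unit vector.

\section{Mapping from Noisy Channels to Secure Network Coding}

We now force one node to simulate a given memoryless channel, and deduce bounds on its key.

\noindent\underline{Noisy encoders}:
A noisy encoder $Y$ has inputs $\xi=(u,b,a)$, where $a$ is a possibly empty tuple of messages. With two further messages $r$ and $z$, it is subject to
\begin{equation}\label{noisy}
b\perp Y,\qquad (Y,[rb],[z+rbu])\vdash z .
\end{equation}
A \emph{bias} is a function $\beta(b,a)\in[-1,1]$ of binary arguments with $\beta(1,a)=1$ for all $a$. It defines the binary channel
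\[
V_\beta(y\mid u,b,a)=\tfrac12\bigl(1+(-1)^{y+u}\beta(b,a)\bigr).
\]
This channel adds to $u$ a noise bit that is independent of $u$ and vanishes when $b=1$. Its output is uniform given $b$, and $rbY=rbu$. So it satisfies~\eqref{noisy} alongside the standard solution.

\begin{lemma}\label{lem:noisy}
In every solution, there is a function $\tilde Y\in\F_2^\ell$ of $Y$ such that $\tilde Y(i)=u(i)$ whenever $b(i)=1$.
\end{lemma}
\begin{IEEEproof}
Since $b\perp Y$, each possible value $y$ is possible with some input $(u',\mathbf 1,a')$. Choose one, and map $y$ to $u'$. Suppose that $y$ is also possible with $(u,b,a)$, where $b(i)=1$. Take $r=\epsilon_i$ in both cases, with $z=\epsilon_i(u+u')$ in the first and $z=0$ in the second. Both cases have $rb=\epsilon_i$ and $z+rbu=\epsilon_iu$. By Theorem~\ref{thm:rigid}, the same observation in~\eqref{noisy} is possible in both. The two values of $z$ must agree, so $u(i)=u'(i)$.
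\end{IEEEproof}

We also use the following fact. For every integer-valued function $c$ of finitely many bits, there is a Boolean polynomial $g$, with additional uniform input bits $\rho$, such that
\begin{equation}\label{coeff}
\E_\rho(-1)^{g(\cdot,\rho)}\ \text{ is a positive multiple of }c(\cdot).
\end{equation}
To see this, take $2^k\ge\max|c|$, let $\rho$ have $k+1$ bits, and let $g=1$ for exactly $2^k-c$ values of $\rho$.

\noindent\underline{Channel-to-specification mapping}:
Let $\beta$ be a bias with rational values, and take one noisy encoder.
\begin{itemize}
\item Choose integer vectors $c_1,\dots,c_J$, indexed by the binary inputs $\xi$, that span the orthogonal complement of $V_\beta(0\mid\cdot)$ and $V_\beta(1\mid\cdot)$. Let $g_j$ correspond to $c_j$ as in~\eqref{coeff}.
\item Add messages $s,w$ and a tuple of messages $\rho$. With $\xi_k$ ranging over the messages in $\xi$, impose for each $j$
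\begin{equation}\label{chantap}
s\perp\bigl(Y,\ w,\ ([(1+w)\xi_k])_k,\ [w(s+g_j(\xi,\rho))]\bigr).
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:channel}
The standard solution together with $V_\beta$ solves this specification. In every solution, the channel $Q$ from $\xi$ to $\tilde Y$ is $Q(y\mid\xi)=\prod_{i=1}^\ell V_\beta(y(i)\mid\xi(i))$.
\end{lemma}
\begin{IEEEproof}
Consider~\eqref{chantap} in the binary case. If $w=0$, the view does not involve $s$. If $w=1$, it amounts to $Y$, $s+g_j$, and $U_1$. The bit $g_j$ is uniform given $Y$, because $c_j$ is orthogonal to each $V_\beta(y\mid\cdot)$. So~\eqref{chantap} holds.

In an arbitrary solution, condition on $w=\epsilon_i$. The view determines $\tilde Y$, the coordinates of $\xi$ other than $i$, and $s(i)+g_j(\xi(i),\rho(i))$. The message $s$ is independent of $(\tilde Y,\xi,\rho,w)$. Secrecy therefore forces $g_j(\xi(i),\rho(i))$ to be uniform given $\tilde Y$ and those other coordinates. That is,
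\[
\textstyle\sum_{\xi(i)}c_j(\xi(i))\,Q(y\mid\xi)=0\qquad\text{for all }j.
\]
As a function of $\xi(i)$, then, $Q(y\mid\xi)$ is a linear combination of $V_\beta(0\mid\cdot)$ and $V_\beta(1\mid\cdot)$. By Lemma~\ref{lem:noisy}, it vanishes when $b(i)=1$ and $u(i)\ne y(i)$. Hence
\[
Q(y\mid\xi)=V_\beta(y(i)\mid\xi(i))\,Q(y\mid\xi'),
\]
where $\xi'$ is obtained from $\xi$ by setting $u(i)=y(i)$ and $b(i)=1$. Repeat this for all $i$. The remaining factor is $Q(y\mid y,\mathbf 1,a)=1$.
\end{IEEEproof}

This gives the order of the worst-case excess over the key length $k_vn$ of~\cite{ovky}. Write $|Z_v|$ for the number of possible values of $Z_v$.

\begin{theorem}\label{thm:length}
\leavevmode
\begin{enumerate}
\item[(a)] There is a unit instance $I$, feasible at every $n$, with a node $v$ such that $k_v=1$ and every secure code of block length $n$ has
\[
|Z_v|\ \ge\ \max\bigl\{2^n+1,\ 2^n\sqrt n/104\bigr\}.
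\]
Thus $\hat I(p)$ is infeasible at every $n$, for every $p$ with the alphabet sizes prescribed in~\cite{ovky}.
\item[(b)] For every instance there is a constant $C$ such that, whenever it is feasible at $n$, it has a secure code of block length $n$ with $|Z_v|\le(n+1)^C2^{k_vn}$ at all nodes.
\item[(c)] For every positive integer $L$, there is a unit instance that is feasible with uniform keys at every $n$, but in which a uniform key at one node must have at least $Ln$ bits. This node has two incoming links and one outgoing link.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}

\noindent\underline{Part (a):}
Let $a$ be a single message, and take $\beta(0,0)=0$ and $\beta(0,1)=\frac12$. Let $v$ be the noisy encoder. Lemmas~\ref{lem:spec} and~\ref{lem:channel} give feasibility, and determine the channel of $v$ in every code, with $\ell=n$.

Fix $u=b=0$ and a vector $a$ of weight $k$, where $0\le k\le n$. The value of $\tilde Y$ partitions the key alphabet into $2^n$ cells. The cell of $y$ has probability $2^{-n-k}3^j$, where $j$ is the number of zeros of $y$ on the support of $a$. So $|Z_v|\ge2^n$. Equality would make the key uniform (take $k=0$) and non-uniform (take $k=n$). Hence $|Z_v|>2^n$.

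Write $|Z_v|=\lambda2^n$. We may assume $\lambda\le\sqrt n$. Fewer than half of the cells contain more than $2\lambda$ key values. By Chebyshev's inequality for a uniformly chosen $y$, at most a quarter of the cells have $|j-k/2|>\sqrt n$. Take the most likely key value in each remaining cell. This gives at least $2^n/4$ key values whose log-probabilities lie in
\[
\bigl[-n-\gamma k-\sqrt n\log3-\log(2\sqrt n),\ \ -n-\gamma k+\sqrt n\log3\bigr],
\qquad \gamma=1-\tfrac12\log3>\tfrac15 .
\]
This interval is shorter than $5\sqrt n$. The intervals are therefore disjoint as $k$ ranges over the multiples of $\lceil25\sqrt n\rceil$ in $[0,n]$. There are at least $\sqrt n/26$ such multiples, which proves the bound. The claim about $\hat I(p)$ follows from Lemma~\ref{lem:equiv}.

\noindent\underline{Part (b):}
Secure codes can be concatenated with independent keys. So the feasible block lengths are closed under addition, and every such set of positive integers is finitely generated. Fix one code for each generator. Let $C$ be the total number of conditional output distributions in these codes, counted over all nodes and all their inputs.

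For a feasible $n$, concatenate at most $n$ of these codes. Given its input, the output of $v$ has a product distribution. Up to relabelling of the output symbols, this distribution is determined by the multiplicities of the $C$ possible factors. So at most $(n+1)^C$ probability vectors occur, each with at most $2^{k_vn}$ entries.

As in the functional representation lemma~\cite{egk}, cut $[0,1)$ into intervals according to each vector. Let $Z_v$ be the interval of the common refinement that contains a uniform random point. This key implements the same channel at $v$, and has at most $(n+1)^C2^{k_vn}$ values.

\noindent\underline{Part (c):}
Take $a$ empty and $\beta(0)=1-2^{1-L}$. The channel $V_\beta$ can be implemented with $L$ fair bits. In every code, the input $u=b=0$ gives $\tilde Y=\mathbf 1$ with probability $2^{-Ln}$. A uniform key therefore has at least $2^{Ln}$ values.
\end{IEEEproof}

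\section{Mapping from Real Equations to Secure Network Coding}

When independent noise bits are added, their biases multiply. We use this to impose nonlinear equations on two keys.

\noindent\underline{Equation-to-specification mapping}:
Let $g(w,\alpha_1,\alpha_2,\rho)$ be a Boolean polynomial, where $w$ and $\rho$ are tuples.
\begin{itemize}
\item Take two noisy encoders $Y_1,Y_2$ with disjoint inputs $(u_v,\alpha_v)$, where $\alpha_v=(b_v,a_v)$.
\item Add the messages $s,w,\rho$, and impose
\begin{equation}\label{eqtap}
s\perp\bigl(Y_1,\ Y_2,\ w,\ [s+u_1+u_2+g(w,\alpha_1,\alpha_2,\rho)]\bigr).
\end{equation}
\end{itemize}
Associate with $g$ the following system in two biases. It has one equation for each binary tuple $w$:
\begin{equation}\label{system}
\sum_{\alpha_1,\alpha_2}c_w(\alpha_1,\alpha_2)\,\beta_1(\alpha_1)\,\beta_2(\alpha_2)=0,
\qquad c_w(\alpha_1,\alpha_2)=\E_\rho(-1)^{g(w,\alpha_1,\alpha_2,\rho)} .
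\end{equation}
By~\eqref{coeff}, every finite bilinear system with integer coefficients arises in this way, up to scaling and trivial equations. Linear and constant terms are available because $\beta_v(1,a)=1$.

\begin{lemma}\label{lem:system}
If $\beta_1,\beta_2$ solve~\eqref{system}, then the standard solution together with $V_{\beta_1}$ and $V_{\beta_2}$ solves the specification. Conversely, a secure code in either case of Lemma~\ref{lem:spec} yields biases that solve~\eqref{system}. Each value of $\beta_v$ is then a rational linear combination of the probabilities of the key of encoder $Y_v$.
\end{lemma}
\begin{IEEEproof}
In the binary case, write $Y_v=u_v+N_v$. The view in~\eqref{eqtap} is equivalent to
\[
(Y_1,\ Y_2,\ U_1,\ w,\ s+N_1+N_2+g).
\]
The first three entries are uniform and independent of $(s,w,N_1,N_2,g)$. Equation~\eqref{system} says that $N_1+N_2+g$ is uniform given $w$. So~\eqref{eqtap} holds.

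Conversely, put $N_v=\tilde Y_v(1)+u_v(1)$ and
\[
\beta_v(\alpha)=\E\bigl[(-1)^{N_v}\mid\alpha_v(1)=\alpha\bigr].
\]
This is a bias by Lemma~\ref{lem:noisy}. The view determines $w$ and $s(1)+N_1+N_2+g$, with $g$ evaluated on first coordinates. Since $s$ is independent of $(w,N_1,N_2,g)$, secrecy forces $N_1+N_2+g$ to be uniform given $w(1)$. The variables $(N_1,\alpha_1)$, $(N_2,\alpha_2)$, $w$, and $\rho$ are mutually independent, so this is~\eqref{system}. Finally, the messages are uniform, so the expectation defining $\beta_v(\alpha)$ is rational for each fixed value of the key. Averaging over the key gives the last claim.
\end{IEEEproof}

\begin{theorem}\label{thm:field}
Let $\mathbb K\subset\mathbb R$ be a number field of degree $D\ge2$. There is a unit instance $I$ with a node $v$ such that the following hold.
\begin{enumerate}
\item[(a)] $I$ is feasible at every $n$, with keys at only two nodes, neither of which is a source.
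\item[(b)] In every secure code for $I$, of any block length, the rational span of the probabilities of $Z_v$ contains $\mathbb K$. Hence $\hat I(p)$ is infeasible at every $n$ for every rational $p$, and in particular for uniform key messages of any sizes.
\item[(c)] If the source nodes use no keys and all other keys are rational, then no nonzero rate vector is feasible on this network, for any block length and any link capacities.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Choose $\theta$ with $\mathbb K=\mathbb Q(\theta)$. After a rational translation and scaling, $\theta$ is the only root in $[-1,1]$ of its minimal polynomial $\sum_{j=0}^Dm_jT^j\in\mathbb Z[T]$.

Use $D$ of the values $\beta_1(0,a)$ as unknowns $q_1,\dots,q_D$, and one value $\beta_2(0,a)$ as an unknown $\tau$. With $q_0=1$, take~\eqref{system} to be
\[
q_j=q_{j-1}\tau\quad(1\le j\le D),\qquad\qquad \textstyle\sum_{j=0}^Dm_jq_j=0 .
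\]
Its only solution in $[-1,1]$ is $\tau=\theta$ and $q_j=\theta^j$. Lemmas~\ref{lem:spec} and~\ref{lem:system} give~(a).

Let $v$ be the encoder $Y_1$. In either case of Lemma~\ref{lem:spec}, the rational span of the probabilities of $Z_v$ contains $1,\theta,\dots,\theta^{D-1}$, by Lemma~\ref{lem:system}. Case~(i) and Lemma~\ref{lem:equiv} give~(b), and case~(ii) gives~(c).
\end{IEEEproof}

\begin{remark}\label{rem:lp}
Two randomising nodes is the minimum. Suppose that a code has a single key. Fix its encoding and decoding functions, and vary the key distribution on its support. Secrecy is then a system of linear equations with rational coefficients, so it has a rational nonnegative solution. For the same reason, every feasible index-coding instance with rational messages has a code with a rational key. Thus the behaviour in Theorem~\ref{thm:field} cannot occur in such an instance.
\end{remark}

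\section{Mapping to Secure Index Coding with Uniform Messages}

Theorem~\ref{thm:field} rules out uniform key messages in the mapping of~\cite{ovky}. We consider two ways around it: lengthening the broadcast, and changing the mapping altogether.

One more broadcast bit restores the forward direction. We claim no converse, since the proof of Lemma~\ref{lem:equiv} needs the exact length.

\begin{proposition}
If $I$ is feasible at $n$, then there are uniform key distributions $p$ for which $\hat I(p)$ is feasible with $2^{\hat c_{\rm b}n+1}$ broadcast values.
\end{proposition}
\begin{IEEEproof}
Let $\mu=\prod_v\mu_v$ be the key distribution of a secure code. Choose rational $\nu_v$ with the same supports, close enough to $\mu_v$ that $\nu=\prod_v\nu_v$ satisfies $\frac12\le\mu/\nu\le\frac32$. The uniform key message of $v$ generates two independent samples $Z_v^0,Z_v^1$ from $\nu_v$. The sender draws a bit $J$ with
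\[
\Pr(J=0\mid Z^0,Z^1)=\frac12+\frac12\left(\frac{\mu(Z^0)}{\nu(Z^0)}-\frac{\mu(Z^1)}{\nu(Z^1)}\right).
\]
Since $\mu/\nu$ has mean one under $\nu$, we get $\Pr(J=j,\,Z^j=z)=\mu(z)/2$ for $j=0,1$. So $Z^J$ has distribution $\mu$ and is independent of $J$. The sender broadcasts $J$ and the codeword of Lemma~\ref{lem:equiv} for the keys $Z^J$.
\end{IEEEproof}

\noindent\underline{Arbitrary mappings}:
Let \textsc{Net} and \textsc{Ind} be the problems of deciding whether a secure network code and a secure index code exist, respectively. In both, all messages are uniform and keys may have any finite distribution. The alphabet sizes of the messages, the links, and the broadcast are part of the input, written in binary. So the block length is prescribed.

The class $\SER$ consists of the problems reducible in polynomial time to the truth of existential sentences over the reals that are described by Boolean circuits. It lies between $\NEXP$ and $\mathsf{EXPSPACE}$~\cite{zbl}. We use three known results.
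\begin{enumerate}
\item[F1.] $\SER$ equals nondeterministic exponential time on a real RAM~\cite[Lemma~2]{bdlz}.
\item[F2.] It is $\SER$-complete to decide whether a system of equations of the forms $x=\frac18$, $x+y=z$, and $xy=z$ has a solution in $[-\frac18,\frac18]$. Here Boolean circuits map the index of an equation of each form to the indices of its variables~\cite[Lemma~6.4]{zbl}.
\item[F3.] Satisfiability of a 3-CNF formula whose clauses are listed by a Boolean circuit is $\NEXP$-complete~\cite{papa}.
\end{enumerate}

\begin{theorem}\label{thm:complexity}
\textsc{Net} is $\SER$-complete, even with binary messages and links. There is a polynomial-time many-one reduction from \textsc{Net} to \textsc{Ind} if and only if $\NEXP=\SER$.
\end{theorem}

\begin{IEEEproof}

\noindent\underline{\textsc{Net} is in $\SER$:}
Guess the decoders and the channel of each node. Compute the joint distribution of messages and links, and check decoding and secrecy. This takes exponential time on a real RAM, and every finite channel can be implemented with a finite key. Now apply F1.

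\noindent\underline{\textsc{Net} is $\SER$-hard:}
Given a system as in F2, represent its variable with index $a$ by $\beta_1(0,a)/8$, and add the equations $\beta_1(0,a)=\beta_2(0,a)$. The three forms become $\beta=1$, $\beta+\beta'=\beta''$, and $\beta\beta'=8\beta''$. Every equation now says that a sum of at most nine terms $\pm\beta_1(\alpha_1)\beta_2(\alpha_2)$ is zero.

Construct a Boolean circuit of polynomial size and fan-in two that takes an equation index $w$ and a term index $j\in\{0,1\}^4$. It outputs whether this term is present, its sign bit, and its two arguments. Let $\eta$ be a tuple of bits, one for each gate, with $\eta_0$ for the sign bit. There are polynomially many polynomials $P_k(w,j,\eta,\alpha_1,\alpha_2)$ over $\F_2$, of degree at most two, that all vanish exactly when $\eta$ lists the correct gate values, the term is present, and its arguments are $\alpha_1,\alpha_2$. Use the standard character-sum encoding
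\[
g=\eta_0+\textstyle\sum_k\lambda_kP_k,\qquad\rho=(j,\eta,\lambda).
\]
The average of $(-1)^g$ over $\lambda$ is zero unless every $P_k$ vanishes. So $c_w(\alpha_1,\alpha_2)$ is $2^{-4-|\eta|}$ times the required coefficient, where $|\eta|$ is the number of gates.

All bracketed polynomials in~\eqref{noisy} and~\eqref{eqtap} have degree at most three. The network is therefore constructed in polynomial time, with $d=3$. By Lemmas~\ref{lem:spec} and~\ref{lem:system}, it is feasible at $n=1$ if and only if the system is solvable.

\noindent\underline{A reduction exists $\Rightarrow$ $\NEXP=\SER$:}
It suffices to show that \textsc{Ind} is in $\NEXP$. Guess the decoding tables. Zero error and secrecy are then linear conditions on the sender's channel. They form a rational linear program of exponential size, which can be solved in exponential time.

\noindent\underline{$\NEXP=\SER$ $\Rightarrow$ a reduction exists:}
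It suffices to show that \textsc{Ind} is $\NEXP$-hard. Given a formula as in F3, impose $\beta_1(0,a)\beta_2(0,a)=1$ for all $a$. This forces all biases to be $\pm1$. Represent literals by $\pm\beta_1(0,a)$, with $+1$ for true. A clause with literals $l_1,l_2,l_3$ holds if and only if $l_1+l_2+l_3=1+q+q'$ for two fresh unknowns $q,q'\in\{\pm1\}$.

Build the network for these equations as above. If the formula is unsatisfiable, the network is infeasible. Otherwise it has a deterministic secure code at $n=1$. By Lemma~\ref{lem:equiv}, the instance $\hat I(p)$ with constant keys is feasible exactly when the formula is satisfiable.
\end{IEEEproof}

\end{document}
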